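# Hybrid-Spline Curve Fitting Saturates at the Rate $M^{-6/7}$ When a Jump Meets a Kink

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurately multiple generalized total-variation regularization can recover a fixed piecewise-smooth signal from $M$ equispaced samples in Gaussian noise. This family of methods includes one-dimensional total generalized variation of every order. Suppose that the value and the slope of the signal jump at a common point. We prove that, for any finite family of derivative operators and any weights, even chosen by an oracle, the mean-square error is asymptotically at least a constant times $M^{-6/7}$. We identify the constant and show that the first four derivatives attain it when the pieces have a bounded fourth derivative. Finally, we show that adding finitely many types of tilted steps to the dictionary restores the minimax rate, up to a logarithm, for signals whose breakpoints are all discontinuities.**

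***Index Terms*—Hybrid splines, total generalized variation, infimal convolution, curve fitting, taut string.**

## I. Introduction

Generalized total-variation (gTV) regularization with an operator $\mathrm L$ produces $\mathrm L$-splines with adaptive knots [1]. A single operator is ill suited to a signal that is smooth between a few discontinuities, because the derivative $\mathrm D$ creates staircases and higher derivatives blur the jumps. Debarre, Aziznejad, and Unser [2] therefore let the signal be a sum of components, each penalized with its own operator. They showed that the resulting problem has hybrid-spline solutions, with a bound on the number of knots that does not grow with the number of operators. They gave no guarantee on the reconstruction error, and they selected the weights by grid search.

With derivative operators, this regularizer is an infimal convolution of the kind introduced by Chambolle and Lions [3]. In one dimension, it coincides with total generalized variation (TGV) [4], [5]. All these constructions aim to reconstruct a piecewise-smooth signal about as well as a smooth one. We ask whether they do.

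### A. Known Error Bounds

With the single operator $\mathrm D^N$, the mean-square error on signals with $N$ derivatives has the minimax order $M^{-2N/(2N+1)}$ [6], [7]. For splines with well-separated knots, the discrete version of the method achieves $1/M$ up to logarithms [8], [9]. Wavelet thresholding keeps the minimax rate, up to at most a logarithm, in the presence of finitely many jumps [10]. Jumps can also be modeled by nonconvex penalties [11].

For second-order TGV, explicit solutions are known for simple noiseless data [12], [13], as are the extreme points of the unit ball [14]. To our knowledge, the rate of convergence on piecewise-smooth signals has not been determined for several operators.

### B. A Limit Shared by All Derivative Dictionaries

Let $\sigma^2$ be the noise variance, and let $B$ be the sum, over the discontinuities of the signal, of the square root of the absolute change of slope. Assume that $B>0$ and that the pieces have a bounded fourth derivative. We prove that the smallest mean-square error achievable with derivatives up to any fixed order $N\ge4$ is asymptotic to

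$$C_*\,B^{4/7}\left(\frac{\sigma^2}{M}\right)^{6/7},\tag{1}$$

where $C_*\approx1.3$ is universal. Since $6/7<8/9$, no tuning reaches the minimax rate of this class. The limit applies even to a signal made of two atoms of the dictionary. We also show that a small enlargement of the dictionary removes it when all breakpoints are discontinuities.

Our proofs borrow three ideas. That small weights force a large error is the noise barrier of Bellec [15]. Certificates that leave room for the projected noise come from [9], [16]. The constant $C_*$ involves the energy of the Brownian taut string [17]. The new ingredient is a repulsion between jumps and kinks, together with a proof that no other operator can compensate for it.

### C. Outline

Section II formulates the problem. Section III gives the lower bound and the weights that attain it. Section IV introduces tilted dictionaries. All proofs are in the Appendix.

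## II. Continuous-Domain Curve Fitting

### A. Definitions and Notations

We observe $y_m=s(x_m)+e_m$ at $x_m=(m-1)/M$ for $1\le m\le M$, where the $e_m$ are independent $\mathcal N(0,\sigma^2)$ variables. The signal $s$ and $\sigma>0$ are fixed, and $M\to\infty$. We identify functions with their sample vectors and set

$$\langle f,g\rangle=\frac1M\sum_{m=1}^Mf(x_m)g(x_m),\qquad\|f\|^2=\langle f,f\rangle,\qquad\|f\|_J=\|f\mathbb 1_J\|.$$

The causal Green's function of $\mathrm D^n$ is $\rho_n(x)=x_+^{n-1}/(n-1)!$, with $\rho_1=\mathbb 1_{[0,\infty)}$.

*Definition 1 (Piecewise-smooth signals):* The class $\mathcal P^k$ consists of the functions on $[0,1)$ of the form

$$s=q+\sum_j\sum_{n=1}^ka_{j,n}\,\rho_n(\cdot-t_j)+\rho_k*v,\tag{2}$$

where $q$ is a polynomial of degree less than $k$, $v\in L_\infty(0,1)$, and the breakpoints $t_j\in(0,1)$ are distinct and finite in number.

Thus $a_{j,n}$ is the jump of $s^{(n-1)}$ at $t_j$, and $\mathcal P^{k+1}\subset\mathcal P^k$. For $s\in\mathcal P^2$, we define

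$$B=\sum_{j:\,a_{j,1}\ne0}|a_{j,2}|^{1/2}.$$

Given an order $N$ and weights $\lambda_1,\dots,\lambda_N\in(0,\infty]$, the reconstruction $\hat s$ solves

$$\min\Big\{\frac12\|y-f\|^2+\sum_{n=1}^N\lambda_n\|\mu_n\|_{\mathcal M}\ :\ f=q+\sum_{n=1}^N\rho_n*\mu_n\Big\}.\tag{3}$$

Here, $\deg q<N$, the $\mu_n$ are measures on $[0,1]$, and $\|\cdot\|_{\mathcal M}$ is the total-variation norm. An infinite weight omits the corresponding operator. A point mass of $\mu_n$ is a *knot of order $n$*.

With two finite weights, (3) is the curve-fitting problem of [2]. With $N$ finite weights, the regularizer is TGV of order $N$, as one sees by setting $\mu_n=\mathrm Dw_{n-1}-w_n$, $w_0=f$, and $w_N=0$ in its minimum representation [5].

### B. Optimality Conditions

For $z\in\mathbb R^M$, let $z^{[n]}(t)=\langle z,\rho_n(\cdot-t)\rangle$, so that $\mathrm Dz^{[n]}=-z^{[n-1]}$ for $n\ge2$. We call $z$ *balanced* if it is orthogonal to the polynomials of degree less than $N$. We set

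$$\mathcal C=\big\{z\text{ balanced}:\ \|z^{[n]}\|_\infty\le\lambda_n\text{ for }1\le n\le N\big\}.$$

*Proposition 1:* Problem (3) has a solution with finitely many knots, and all solutions have the same samples. The residual $r=y-\hat s$ lies in $\mathcal C$ and satisfies

$$r^{[n]}(t)=\lambda_n\operatorname{sign}\mu_n(\{t\})\quad\text{at every knot }t\text{ of order }n.\tag{4}$$

Moreover, for every $z\in\mathcal C$ and every function $\tilde s$,

$$\|\hat s-\tilde s\|^2\le\|y-\tilde s-z\|^2+2\langle r-z,\tilde s\rangle.\tag{5}$$

These standard facts are proved in Appendix A.

### C. The Taut-String Constant

Let $W$ be a standard Brownian motion. Let $\mathcal E(T,\varrho)$ be the minimum of $\int_0^T|\varphi'|^2$ over absolutely continuous $\varphi$ with $\varphi(0)=0$ and $|\varphi-W|\le\varrho$ on $[0,T]$. Lifshits and Setterqvist [17] proved that there is a constant $\gamma\in(0,\infty)$ such that

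$$\frac{\varrho^2}{T}\,\mathcal E(T,\varrho)\to\gamma\quad\text{in }L_1\text{ as }\varrho^2/T\to0.\tag{6}$$

Their simulations give $\gamma\approx0.4$. We define

$$E(\lambda)=\frac{2\sqrt2}{3}B\lambda^{3/2}+\frac{\gamma\sigma^4}{\lambda^2}.\tag{7}$$

If $B>0$, this function is minimal at $\lambda_*=(\sqrt2\,\gamma\sigma^4/B)^{2/7}$, where it equals

$$E_*=C_*B^{4/7}\sigma^{12/7},\qquad C_*=\frac73\Big(\frac{\gamma^3}{4}\Big)^{1/7}.$$

## III. Saturation

### A. Lower Bound

*Theorem 1 (Saturation):* Let $s\in\mathcal P^2$ with $B>0$. Fix $N\ge1$ and $\epsilon>0$. With probability tending to one, the following statements hold simultaneously for all weights in $(0,\infty]^N$.

1) The solution of (3) satisfies $\|\hat s-s\|^2\ge(E_*-\epsilon)M^{-6/7}$.
2) If $\mathrm D$ or $\mathrm D^2$ is omitted, then $\|\hat s-s\|^2\ge\epsilon^{-1}M^{-6/7}$.

Appendix C contains the proof. The mechanism is visible in (4). A jump of $\hat s$ requires $|r^{[1]}|=\lambda_1$. A kink requires an extremum of $r^{[2]}$, and hence a zero crossing of $r^{[1]}$. The two must therefore be kept apart, and the slope is wrong between them. This costs the first term of (7). Lowering $\lambda_1$ shortens the gap but lets noise through elsewhere, which costs the second term.

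We add three comments.

- The weights may depend on both the data and $s$. The theorem thus covers cross-validation and any grid search.
- The bound depends neither on $N$ nor on the heights of the jumps, provided that they are nonzero.
- The second statement applies to the pair $(\mathrm D,\mathrm D^4)$, which is proposed in [2] for discontinuous piecewise-cubic signals.

### B. Optimal Weights

From now on, $h=M^{-1/7}$ and $H=h\log^2M$.

*Theorem 2 (Exact error):* Let $s\in\mathcal P^4$, $N=4$, and $\lambda>0$. Choose

$$\lambda_1=\lambda h^4,\quad\lambda_2=\lambda_1H,\quad\lambda_3=\big(\tfrac12+h^{1/4}\big)\lambda_1H^2,\quad\lambda_4=3\lambda_1H^3.\tag{8}$$

Then $M^{6/7}\|\hat s-s\|^2\to E(\lambda)$ in probability.

The proof is in Appendix D. With $\lambda=\lambda_*$, Theorems 1 and 2 together give (1). The proof also locates the error: at the optimal tuning, four sevenths of it lie within $O(M^{-2/7})$ of the discontinuities.

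## IV. Tilted Dictionaries

The repulsion can be avoided if a single atom carries both the jump and the kink. For $\tau\ge0$, we add to the dictionary of (3) the shifts of the *tilted steps*

$$\rho_1\pm\tau\rho_n,\qquad2\le n\le N,$$

each with weight $\lambda_1$. The problem remains convex and has piecewise-polynomial solutions. For $\tau=0$, it is (3). Inequality (5) remains valid once we add to $\mathcal C$ the constraints

$$|z^{[1]}(t)|+\tau|z^{[n]}(t)|\le\lambda_1,\qquad2\le n\le N,\quad t\in\mathbb R.\tag{9}$$

We write $\delta=\sqrt{(\log M)/M}$.

*Theorem 3 (Near-optimal rates):* Let $N\ge2$, $\tau\ge0$, and $s\in\mathcal P^N$. Assume that, at each breakpoint, either only one $a_{j,n}$ is nonzero or $\sum_{n\ge2}|a_{j,n}|\le\tau|a_{j,1}|$. There are constants $k_1,\dots,k_N$, depending on $N$ and $\sigma$, and constants $C,\ell_0>0$, depending also on $s$ and $\tau$, with the following property. If $M^{-1/2}\le\ell\le\ell_0$ and $\lambda_n=k_n\delta\ell^{n-1/2}$, then, with probability tending to one,

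$$\|\hat s-s\|^2\le C\Big(\frac{\delta^2}{\ell}+\delta^2\log M+\delta\,\ell^{N-1/2}\|v\|_{L_1}\Big).\tag{10}$$

We prove this in Appendix E. It has the following consequences.

- The choice $\ell=\delta^{2/(2N+1)}$ gives the rate $((\log M)/M)^{2N/(2N+1)}$. If $v=0$, the choice $\ell=\ell_0$ gives $(\log^2M)/M$.
- Any signal in $\mathcal P^N$ whose breakpoints are all discontinuities is covered once $\tau$ is large enough.
- The case $\tau=0$ covers hybrid splines whose knots are all distinct. The test signals of [2] have random knots and are of this kind, so they do not exhibit the saturation.

For example, let $s=\rho_1(\cdot-t_1)+\rho_2(\cdot-t_2)$. If $t_1\ne t_2$, Problem (3) achieves $(\log^2M)/M$. If $t_1=t_2$, it cannot improve on $M^{-6/7}$, whereas the tilted dictionary with $\tau=1$ again achieves $(\log^2M)/M$.

## V. Conclusion

We have found the best asymptotic accuracy of hybrid derivative regularization, including its constant, for signals in $\mathcal P^4$ whose value and slope jump together. Four operators attain it, and further derivatives do not help. Tilted steps remove the limit under the hypothesis of Theorem 3.

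The results are asymptotic and concern the error at equispaced samples. We have not determined the best rate for continuous signals in which several derivatives jump at the same point, nor treated other forward models.

## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $M$, which is taken large. By a union bound, with probability tending to one,

$$|\langle e,\mathbb 1_J\rangle|\le C\delta\,(|J|+1/M)^{1/2}\quad\text{for all intervals }J.\tag{11}$$

We always work on this event.

### A. Proof of Proposition 1

The sample vectors of the atoms $\pm\rho_n(\cdot-t)/\lambda_n$, $t\in[0,1]$, form a compact set. Their convex hull is compact and consists of finite combinations. Adding the polynomials of degree less than $N$ gives a closed convex set whose polar is $\mathcal C$, and (3) is the proximal problem for its gauge.

Hence $r$ is the projection of $y$ onto $\mathcal C$, and $\langle r,\hat s\rangle=\sum_n\lambda_n\|\mu_n\|_{\mathcal M}$, which forces (4). For $z\in\mathcal C$,

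$$0\le\langle r-z,\hat s\rangle=\langle r-z,\tilde s\rangle+\langle y-\tilde s-z,\hat s-\tilde s\rangle-\|\hat s-\tilde s\|^2.$$

Young's inequality gives (5). The same argument applies to the tilted dictionary. ∎

### B. Auxiliary Lemmas

If $z$ is balanced and supported in $J=[\alpha,\alpha+\ell)$, then $z^{[1]},\dots,z^{[N]}$ vanish outside the interior of $J$. We then say that $z$ is *balanced on $J$*.

Let $\Pi$ be the orthogonal projection onto the span of the vectors $\pi_k=((\cdot-\alpha)/\ell)^k\mathbb 1_J$, $0\le k<N$. For a function $\zeta$, we write $\mathrm I^n\zeta(t)=\int\zeta(x)\rho_n(x-t)\,\mathrm dx$.

*Lemma 1:* Let $J\subset[0,1)$ have length $\ell\ge M^{-1/2}$, and let $1\le n\le N$.

1) Every vector $z$ satisfies $|\Pi z|\le C\ell^{-1}\max_k|\langle z,\pi_k\rangle|$.
2) We have $|\Pi e|\le C\delta\ell^{-1/2}$. The vector $z=e\mathbb 1_J-\Pi e$ satisfies $|z^{[n]}(x)|\le C\delta\,(\operatorname{dist}(x,J^c)+1/M)^{n-1/2}$.
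3) Let $\zeta$ be supported in $J$, with total variation $V$ and $N$ vanishing moments. Then $\mathrm S\zeta=\zeta-\Pi\zeta$ is balanced on $J$, and
$$|\Pi\zeta|\le\frac{CV}{M\ell},\qquad|(\mathrm S\zeta)^{[n]}-\mathrm I^n\zeta|\le\frac{C\ell^{n-1}V}{M}.$$

*Proof:* The Gram matrix of the $\pi_k$, divided by $\ell$, tends to the Hilbert matrix. This gives 1).

Summation by parts and (11) give $|\langle e,\pi_k\rangle|\le C\delta\sqrt\ell$, which bounds $\Pi e$. The bound on $z^{[1]}$ then follows from (11), and the others follow by integration from the nearest endpoint of $J$.

For 3), the Riemann sums of $\zeta\pi_k$ and $\zeta\mathbb 1_{[t,\infty)}$ are within $CV/M$ of their integrals. Apply 1) and integrate. ∎

*Lemma 2:* Let $1\le p\le N$ and $0<\kappa\le1/2$. There is a smooth function $\phi$, supported in $[-C,C]$ and with $N$ vanishing moments, such that

- $|\mathrm I^n\phi|\le C$ for $1\le n\le N$, and $\mathrm I^n\phi(0)=0$ for $p<n\le N$;
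- $\mathrm I^p\phi(0)=1=\|\mathrm I^p\phi\|_\infty$, and $|\mathrm I^p\phi(x)|\le1-c\min(1,|x|)^{p-1/2}+\kappa^{p-1/2}$;
- $|\phi(x)|\le C(|x|+\kappa)^{-1/2}$ and $|\phi'(x)|\le C(|x|+\kappa)^{-3/2}$.

The constants depend only on $N$.

*Proof:* Take a smooth $\theta$ with values in $[0,1]$, supported in $[-\frac12,\frac12]$ and equal to 1 on $[-\frac14,\frac14]$. With $\nu=p-1/2$, set

$$g(x)=\theta(x)\Big(1-\tfrac12(x^2+\kappa^2)^{\nu/2}+\tfrac12\kappa^\nu\Big).$$

Solve $(-\mathrm D)^{N-p}G=g$ with zero initial data at the origin. Put $\Phi=\theta(\cdot/R)\,G$ with $R\ge4$, and $\phi=(-\mathrm D)^N\Phi$. Then $\mathrm I^n\phi=(-\mathrm D)^{N-n}\Phi$.

On each side of the support of $g$, the function $G$ is a polynomial of degree less than $N-p$ with bounded coefficients. Hence $\mathrm I^p\phi$ equals $g$ on $[-1,1]$ and is $O(1/R)$ elsewhere. Fix $R$ so that the latter bound is at most $1/2$. The claims follow by differentiating $g$. ∎

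The next lemma approximates the noise by a feasible vector whose $p$th primitive peaks at a prescribed point.

*Lemma 3:* There are constants $k_n=k_n(N,\sigma)$ and $\ell_1=\ell_1(N,\sigma,\tau)>0$ with the following property. Let $M^{-1/2}\le\ell\le\ell_1$ and $\Lambda_n=k_n\delta\ell^{n-1/2}$. Let $J\subset[0,1)$ be an interval, let $t$ be at distance at least $C\ell$ from $J^c$, and fix $p\le N$ and $\varsigma\in\{\pm1\}$. Then there is a vector $z$, balanced on $J$, that satisfies $\|z^{[n]}\|_\infty\le\Lambda_n$ for all $n\le N$, satisfies (9) with $\Lambda_1$ in place of $\lambda_1$, and obeys

$$\varsigma z^{[p]}(t)\ge\Lambda_p-C\delta^2,\qquad\|e-z\|_J^2\le C\delta^2\big(|J|/\ell+\log M\big).\tag{12}$$

*Proof:* Divide $J$ into cells with lengths in $[\ell,2\ell]$, with $t$ as a cell boundary. Let $z_0=e-\Pi e$ on each cell. Set $k_n=K'K^{n^2}$ and $w=K^{2p}\ell$. With $\phi$ from Lemma 2 for $\kappa=1/(Mw)$, define

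$$\zeta=\varsigma\Lambda_pw^{-p}\phi\Big(\frac{\cdot-t}{w}\Big),\qquad F_n=z_0^{[n]}+\mathrm I^n\zeta.$$

Then $\varsigma F_p(t)=\Lambda_p$, and $F_n(t)=0$ for $n>p$. Also,

$$|\mathrm I^n\zeta|\le C\Lambda_pw^{n-p}=CK^{-(n-p)^2}\Lambda_n.$$

Write $\omega(x)=\min(1,|x-t|/w)^{p-1/2}$ and $\epsilon_M=(M\ell)^{-1/2}$. If we choose first $K$ and then $K'$ large, Lemmas 1 and 2 give

$$|F_n|\le\tfrac12\Lambda_n\quad(n\ne p),\qquad|F_p|\le(1-c\,\omega+C\epsilon_M)\Lambda_p.$$

For $n\ge2$, we have $|F_n|\le C\ell\Lambda_1$. If $p=1$, integration from $t$ improves this to $|F_n|\le C\ell\Lambda_1\omega$. In both cases, $|F_1|+\tau|F_n|\le(1+C\epsilon_M)\Lambda_1$ when $\ell_1$ is small.

The total variation of $\zeta$ is at most $C\sqrt{\log M}$. We apply Lemma 1 on an interval of length $Cw$ around $t$, and find that replacing $\mathrm I^n\zeta$ by $(\mathrm S\zeta)^{[n]}$ changes $F_n$ by at most $C\epsilon_M\Lambda_n$. Therefore

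$$z=(1-C\epsilon_M)(z_0+\mathrm S\zeta)$$

meets all the constraints. The first part of (12) holds because $\epsilon_M\Lambda_p\le C\delta^2$.

For the second part, both $\|e-z_0\|_J^2$ and $\epsilon_M^2\|z_0\|^2$ are at most $C\delta^2|J|/\ell$. Moreover, $\|\mathrm S\zeta\|^2\le\|\zeta\|^2\le C\delta^2\log M$, since $|\zeta(x)|\le C\delta(|x-t|+1/M)^{-1/2}$. ∎

Let $J_j=[t_j-9H,t_j+9H)$, and let $O$ be the complement of these windows in $[0,1)$.

*Lemma 4:* The following statements hold with probability tending to one.

1) Uniformly in $\lambda\ge c$, every vector $u$ with $\|(e-u)^{[1]}\|_\infty\le\lambda h^4$ satisfies $\|u\|_O^2\ge(\gamma\sigma^4\lambda^{-2}-o(1))h^6$.
2) For fixed $\lambda$, there is a sum $z$ of vectors balanced on disjoint subintervals of $O$ of length at most $H/2$, such that $\|z^{[1]}\|_\infty\le\lambda h^4$ and $\|e-z\|_O^2\le(\gamma\sigma^4\lambda^{-2}+o(1))h^6$.

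*Proof:* The limit (6) is unchanged if both ends of $\varphi$ are free, or if both are pinned to $W$. Indeed, over a length $S=\varrho\sqrt T$, we can blend an admissible path linearly with a minimizer pinned at that end. The square root of the energy grows by at most $2\varrho/\sqrt S$ plus a copy of $\mathcal E(S,\varrho)^{1/2}$, which is $o(\sqrt T/\varrho)$ in $L_2$.

Write $e_m=\sigma\sqrt M\,(W(m/M)-W((m-1)/M))$ and put $\varrho=\lambda\sqrt h/\sigma$. In 1), a piecewise-linear path with slopes $\sqrt M\,u_m/\sigma$ stays within $\varrho$ of $W$ at the sampling points. By the modulus of continuity of $W$, it stays within $(1+o(1))\varrho$ everywhere. Applying (6) on each component of $O$ proves the claim for fixed $\lambda$. Monotonicity in $\lambda$ makes it uniform.

For 2), fix $\epsilon>0$ and divide the samples in $O$ into blocks with lengths between $h\sqrt{\log M}$ and $2h\sqrt{\log M}$. On each block, take the minimizer of radius $(1-\epsilon)\varrho$ pinned at both ends. Define $u$ from its increments as $e$ is defined from those of $W$, and let $z_0=(e-u)\mathbb 1_O$. By (6) and Jensen's inequality,

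$$\|u\|_O^2\le\big(\gamma\sigma^4(1-\epsilon)^{-2}\lambda^{-2}+o(1)\big)h^6.$$

Furthermore, $z_0^{[1]}$ vanishes between blocks and is bounded by $(1-\epsilon)\lambda h^4$.

Group the blocks into intervals with lengths in $[H/5,H/2]$. On each interval, $\langle z_0,\pi_k\rangle$ is a sum of at most $\log^{3/2}M$ independent symmetric terms, one per block. By summation by parts, each term is at most $Ch^4\log^{-3/2}M$ in modulus. Hoeffding's inequality gives $|\langle z_0,\pi_k\rangle|\le Ch^4\log^{-1/4}M$ on all intervals at once.

Thus $|\Pi z_0|=o(h^4/H)$. Subtracting these projections changes $z_0^{[1]}$ by $o(h^4)$ and $z_0$ by $o(h^3)$ in norm. Finally, let $\epsilon\to0$ slowly. ∎

### C. Proof of Theorem 1

Fix $\Theta>0$. Consider any weights and any solution with finitely many knots for which $u=\hat s-s$ satisfies $\|u\|^2\le\Theta h^6$. We show that this solution has knots of orders 1 and 2, and that $\|u\|^2\ge(E_*-o(1))h^6$. Both statements then follow by taking $\Theta=\max(E_*,1/\epsilon)$. The events, constants, and $o(1)$ terms below may depend on $\Theta$, but not on the weights.

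Write $\eta_n=r^{[n]}$ and redefine $\lambda_n=\|\eta_n\|_\infty$. This does not alter the weight of any order that has a knot, so (4) still holds. Since $r=e-u$, (11) and the Cauchy–Schwarz inequality give

$$|\eta_1(t)-\eta_1(t')|\le Ch^3\,(|t-t'|+1/M)^{1/2}.\tag{13}$$

*1) The Weights Are Not Small:* Take a nonzero smooth $\varphi$ supported in $(0,1)$, with $|\varphi|\le1$. Let $K=\lceil C_0/h\rceil$ and $\varphi_k=\varphi(K\cdot-k)$ for $0\le k<K$.

The $\langle e,\varphi_k\rangle$ are independent Gaussians with variances of order $1/(KM)$. Also, $|\langle r,\varphi_k\rangle|\le\lambda_n\|\varphi_k^{(n)}\|_{L_1}$. With probability tending to one, therefore,

$$c\sqrt{K/M}\le\sum_k|\langle e,\varphi_k\rangle|\le\|u\|+C\lambda_nK^n.$$

For large $C_0$, this yields $\lambda_n\ge ch^{n+3}$.

Define lengths $d_n$ by $\lambda_n=h^3d_n^{\,n-1/2}$. Then

$$ch^2\le d_1\le C,\qquad d_n\ge ch^{6/5}\quad(n\ge3),\qquad d_k\le Cd_n\quad(k<n).\tag{14}$$

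The lower bounds restate $\lambda_n\ge ch^{n+3}$, and $d_1\le C$ follows from (13). For the last bound, consider any interval of length $d_n$. By (13), $\eta_n$ is there a polynomial of degree less than $n$ plus a remainder whose $i$th derivative is $O(h^3d_n^{\,n-i-1/2})$ for $0\le i<n$. The polynomial is thus $O(\lambda_n)$. Markov's inequality for polynomials gives $|\eta_k|\le Ch^3d_n^{\,k-1/2}$, as required.

*2) Staircases Cannot Supply the Slope:* Let $g=\hat s-\rho_1*\mu_1$ and $L=h^{5/4}$. We claim that every interval of length $L$ in $[0,1)$ without breakpoints contains points $x<x'$ such that

$$\frac{(g-s)(x')-(g-s)(x)}{x'-x}=o(1).\tag{15}$$

Tile the line with blocks of length $3\ell$, where $\ell=M^{-1/3}$. Call a block in $[0,1)$ *rising* if $\langle e,\mathbb 1_{[t,t')}\rangle\ge\sqrt{\ell/M}$ for all $t$ in its first third and all $t'$ in its last third. These events are independent. Their probabilities are bounded below, because the middle sum can be large while Kolmogorov's inequality controls the partial sums in the outer thirds.

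By Hoeffding's inequality, with probability tending to one, every interval of length $L$ contains at least $cL/\ell=ch^{-13/12}$ rising blocks. One of them, say $Q$, has $\|u\|_Q^2=o(1/M)$. For $t$ in its first third and $t'$ in its last third,

$$0<\eta_1(t)-\eta_1(t')\le C\delta\sqrt\ell<2\lambda_1.$$

By (4), $t$ and $t'$ cannot both be knots of order 1. One of the outer thirds is therefore free of such knots, and $u-(g-s)$ is constant on it. It contains two samples at distance at least $\ell/3$ at which $|u|\le C\|u\|_Q/\sqrt\ell=o(\ell)$. This proves (15).

If $N=1$, then $g$ is constant and (15) contradicts $B>0$. We may thus assume that $N\ge2$.

*3) Bounds on the Higher-Order Components:* Set $A=\sum_j|a_{j,1}|$ and $\Sigma=\sum_{n\ge2}\lambda_n\|\mu_n\|_{\mathcal M}$.

Apply Lemma 1 on cells of length about $h^3$ to write $e=\Pi e+z_0$, with $\|\Pi e\|\le Ch^2\sqrt{\log M}$ and $|z_0^{[n]}|\le Ch^{3n+2}\sqrt{\log M}$. It follows that

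$$\langle e,u\rangle\le Ch^5\sqrt{\log M}\,(1+\|\mu_1\|_{\mathcal M})+o(1)\,\Sigma.$$

Since $\langle r,\hat s\rangle\le\langle r,s\rangle+\langle e,u\rangle$, we obtain

$$\lambda_1\|\mu_1\|_{\mathcal M}+(1-o(1))\Sigma\le A\lambda_1+C\lambda_2+Ch^5\sqrt{\log M}\,(1+\|\mu_1\|_{\mathcal M}).\tag{16}$$

We have $\lambda_2\le\lambda_1$, because $\eta_2$ is an integral of $\eta_1$ over part of $[0,1]$. Hence (16) implies $\|\mu_1\|_{\mathcal M}\le C$.

Next, we cancel the term $A\lambda_1$. Take $\phi$ from Lemma 2 with $p=1$ and $\kappa=1/2$. Let $w=c_0d_1$ for a small constant $c_0$, and set

$$z=\sum_j\operatorname{sign}(a_{j,1})\,\mathrm S\Big[w^{-1}\phi\Big(\frac{\cdot-t_j}{w}\Big)\Big],$$

where the terms are balanced on disjoint intervals of length $Cw$. As $1/(Mw)\le w$, Lemma 1 gives

$$A-Cw\le\langle z,\hat s-u\rangle\le(1+Cw)\|\mu_1\|_{\mathcal M}+C\sum_{n\ge2}w^{n-1}\|\mu_n\|_{\mathcal M}+Ch^3w^{-1/2}.$$

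By (14), $\lambda_1w^{n-1}\le Cc_0\lambda_n$ for $n\ge2$. For fixed $c_0$, we also have $\lambda_1h^3w^{-1/2}=O(h^6)=o(\lambda_2)$. A small $c_0$ therefore yields

$$A\lambda_1\le\lambda_1\|\mu_1\|_{\mathcal M}+\Sigma/2+C\lambda_2.$$

Inserting this into (16) gives $\Sigma\le C\lambda_2\sqrt{\log M}$. With $d=h^{6/5}$, (14) now implies

$$\|\mu_n\|_{\mathcal M}\le Cd^{\,2-n}\sqrt{\log M},\qquad n\ge2.\tag{17}$$

*4) Higher Orders Cannot Supply the Kink:* Fix a breakpoint $t$ whose jumps $a_1$ and $a_2$ are both nonzero. Let $G=g-\rho_2*\mu_2$, which is of class $C^1$. On $I=[t-d,t+d]$, we have

$$G=q+\sum_{n\ge3}\rho_n*(\mu_n|_I),\qquad\deg q<N.$$

By (17), the sum has first derivative $O(\sqrt{\log M})$ and second derivative $O(\sqrt{\log M}/d)$ on $I$. The slope of $\rho_2*\mu_2$ is also $O(\sqrt{\log M})$.

Apply (15) on $N$ subintervals of $I$ that are $cd$ apart. By the mean-value theorem, $q'=O(\sqrt{\log M})$ at one point of each. Polynomial interpolation extends this bound to $I$ and gives $q''=O(\sqrt{\log M}/d)$. Since $L/d=h^{1/20}$, we conclude that

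$$|g'|\le C\sqrt{\log M}\ \text{ on }I,\qquad\sup_{|x-t|\le L}|G'(x)-G'(t)|=o(1).\tag{18}$$

There is a knot of order 1 within $h^4$ of $t$. Otherwise, $\hat s$ would vary by $o(1)$ there while $s$ jumps, which would force $\|u\|^2\ge ch^4$. By (13), it follows that $|\eta_1(t)|=(1-o(1))\lambda_1$.

At a knot of order 2, on the other hand, $\eta_2$ has an extremum. The product of the one-sided values of $\eta_1$ is then nonpositive, and (13) shows that both are $o(\lambda_1)$. In particular, $t$ is not such a knot, and $g'(t)$ exists.

*5) The Error Between a Jump and a Kink:* Put $b_\pm=|g'(t)-s'(t\pm)|$, so that $b_++b_-\ge|a_2|$. Fix $\epsilon'>0$ and suppose that $b_+\ge\epsilon'$.

Let $t''$ be the first knot of order 2 to the right of $t$, with $t''=\infty$ if there is none. On $(t,\min(t'',t+L))$, (18) shows that $g'-s'$ has constant sign and modulus $(1+o(1))b_+$. In view of (15), this forces $t''<t+L$.

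Let $t'$ be the largest point among $t$ and the knots of order 1 below $t''$, and let $J=[t',t'')$. By Step 4,

$$|\langle r,\mathbb 1_J\rangle|=|\eta_1(t')-\eta_1(t'')|\ge(1-o(1))\lambda_1.$$

Thus $|J|\ge ch^2$ by (13). The noise contributes at most $C\delta\sqrt L=o(\lambda_1)$, so $|\langle u,\mathbb 1_J\rangle|\ge(1-o(1))\lambda_1$. Moreover, $|u(x)-u(x')|\ge(1-o(1))b_+|x-x'|$ on $J$. Splitting $u$ into its mean and its fluctuation on $J$, and then minimizing over $|J|$, gives

$$\|u\|_J^2\ge(1-o(1))\Big(\frac{\lambda_1^2}{|J|}+\frac{b_+^2|J|^3}{12}\Big)\ge(1-o(1))\frac{2\sqrt2}{3}\,b_+^{1/2}\lambda_1^{3/2}.$$

The same argument applies to the left of $t$. If $\epsilon'<|a_2|/2$, it applies on at least one side, so a knot of order 2 exists.

We now use $b_+^{1/2}+b_-^{1/2}\ge|a_2|^{1/2}$, sum over the breakpoints, and let $\epsilon'\to0$ slowly. The intervals $J$ are disjoint from $O$. With $\lambda=\lambda_1/h^4\ge c$, Lemma 4 therefore yields

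$$h^{-6}\|u\|^2\ge(1-o(1))\frac{2\sqrt2}{3}B\lambda^{3/2}+\frac{\gamma\sigma^4}{\lambda^2}-o(1)\ge E_*-o(1).\qquad∎$$

### D. Proof of Theorem 2

We construct $z\in\mathcal C$ and $\tilde s=s+u_0$ for use in (5). On $O$, we take $u_0=0$ and the vector $z$ of Lemma 4. It is feasible there because $|z^{[n]}|\le\lambda_1(H/2)^{n-1}\le\lambda_n$.

Now fix a window $J_j$, and write $t=t_j$ and $a_n=a_{j,n}$. By symmetry of sign, we may assume that $a_2>0$ or that $a_2=0\le a_3$.

*1) Absorbing the Noise:* Apply Lemma 3 on $J_j$ with $\ell=h^{7/4}$, $p=1$, $\tau=0$, and $\varsigma a_1\ge0$. It gives a vector $z_1$ with $\|e-z_1\|_{J_j}^2=o(h^6)$. Its bounds satisfy $\Lambda_n=O(h^{1/3}\lambda_n)$ and $\Lambda_2=o(h^6)$. For $n=1,2$, we set $\lambda_n'=\lambda_n-\Lambda_n-h^8$.

*2) Moving the Kink:* If $a_2=0$, set $t_0=t+H$ and $u_0=0$ on $J_j$. If $a_2>0$, set

$$\beta=\sqrt{2\lambda_1'/a_2},\qquad t_0=t-\beta\operatorname{sign}a_1,$$

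with $\operatorname{sign}0=0$, and replace $a_1\rho_1(\cdot-t)+a_2\rho_2(\cdot-t)$ in $s$ by

$$a_1'\rho_1(\cdot-t)+a_2\rho_2(\cdot-t_0),\qquad a_1'=a_1-a_2(t-t_0).$$

The coefficient $a_1'$ has the sign of $a_1$. The change $u_0$ equals $a_2|x-t_0|$ between $t_0$ and $t$, and vanishes elsewhere. Summing $a_2^2\beta^3/3$ over the windows with $a_1a_2\ne0$, we find

$$\|u_0\|^2=\Big(\frac{2\sqrt2}{3}B\lambda^{3/2}+o(1)\Big)h^6.\tag{19}$$

*3) The Certificate:* Let $X=(x-t_0)/H$ and

$$Y_2(X)=(1-|X|)_+-\tfrac14\big(1-\tfrac12\big||X|-3\big|\big)_+.$$

Set $Y_1=-Y_2'$, and $Y_{n+1}(X)=\int_X^\infty Y_n$ for $n=2,3$. All four functions are supported in $[-5,5]$, and their moduli are at most $1$, $1$, $1/2$, and $5/2$, respectively. Moreover, $Y_1=\operatorname{sign}X$ on $(-1,1)$, $Y_3(0)=0$, and $Y_3(-1)=1/2$.

We turn the step function $\lambda_1'Y_1(X)$ into a continuous function $\psi_1(x)$ with

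$$\psi_1(t_0)=0,\qquad\psi_1(t)=\lambda_1'\operatorname{sign}a_1.$$

If $a_1a_2\ne0$, we take $\psi_1=\frac{a_2}{2}(x-t_0)|x-t_0|$ between $t_0$ and $t$, so that $\psi_1'=u_0$ there. Every other transition is linear over a length $h^{3/2}$. Then $|\psi_1|\le\lambda_1'$, and $(x-t_0)\psi_1\ge0$ for $|X|\le1/2$. Also, $\|\psi_1'-u_0\|_{J_j}^2=O(h^{13/2})$.

For $n=2,3,4$, solve $\psi_n'=-\psi_{n-1}$ with

$$\psi_2(t_0)=\lambda_2',\qquad\psi_3(t_0)=0,\qquad\psi_4(t_0)=\lambda_1H^3Y_4(0).$$

On $|X|\le7$, these functions satisfy $\psi_n=\lambda_1H^{n-1}(Y_n+O(h^{1/3}))$. Together with the sign of $\psi_1$ near $t_0$, this gives $|\psi_2|\le\lambda_2'$.

Let $\chi(X)$ be a smooth cutoff equal to 1 for $|X|\le6$ and to 0 for $|X|\ge7$. Put $\zeta=\mathrm D^4(\chi\psi_4)$. For $|X|\le6$, we have $\zeta=-\psi_1'$ and $\mathrm I^n\zeta=\psi_n$. Elsewhere, $\zeta=O(h^{1/3}\lambda_1/H)$ and $\mathrm I^n\zeta=O(h^{1/3}\lambda_n)$. The total variation of $\zeta$ is $O(h^2)$, so the sampling errors in Lemma 1 are $O(H^{n-1}h^9)$.

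Consequently, $z=z_1+\mathrm S\zeta$ is balanced on $J_j$ and is feasible for the weights (8). It satisfies $\|e-u_0-z\|_{J_j}^2=o(h^6)$ and

$$a_1z^{[1]}(t)=|a_1|\lambda_1+o(h^6),\qquad z^{[2]}(t_0)=\lambda_2+o(h^6).\tag{20}$$

Finally, $z^{[3]}(t)=o(h^6)$ if $a_2>0$, and $z^{[3]}(t)=\lambda_3+o(h^6)$ if $a_2=0$.

*4) The Duality Gap:* We claim that $\langle r-z,\tilde s\rangle\le o(h^6)$. The terms of order 4 in (2) contribute $O(\lambda_4)=o(h^6)$. The terms of order 1 contribute at most $o(h^6)$ by (20), and so does the term of order 3 when $a_2=0$.

Suppose that $a_2>0$. Taylor's formula for $r^{[3]}(t_0\pm H)$ gives

$$|r^{[3]}(t_0)|+H|r^{[2]}(t_0)|\le\lambda_3+\tfrac12\lambda_1H^2=H\lambda_2+o(h^6).$$

Also, $|r^{[3]}(t)-r^{[3]}(t_0)|\le\beta\lambda_2=o(h^6)$. As $|a_3|H<a_2$, we get

$$a_2r^{[2]}(t_0)+a_3r^{[3]}(t)\le a_2\lambda_2+o(h^6).$$

The vector $z$ attains this bound up to $o(h^6)$, which proves the claim.

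*5) Conclusion:* Let $u=\hat s-s$. Inequality (5) now gives

$$\|u-u_0\|^2\le(\gamma\sigma^4\lambda^{-2}+o(1))h^6.$$

By the first part of Lemma 4, the set $O$, on which $u_0=0$, already accounts for this amount. Hence $u-u_0$ has norm $o(h^3)$ on the windows. Together with (19), this gives $\|u\|^2=(E(\lambda)+o(1))h^6$. ∎

### E. Proof of Theorem 3

Partition $[0,1)$ into intervals that each contain one breakpoint in their interior, adding a dummy breakpoint if there is none. For small $\ell_0$, Lemma 3 applies on each interval. We take $p$ to be the lowest order with $a_{j,p}\ne0$, and $\varsigma=\operatorname{sign}a_{j,p}$. The resulting vectors add up to a feasible $z$ with

$$\|e-z\|^2\le C\delta^2(1/\ell+\log M).$$

We now bound $\langle r-z,s\rangle$. By (12), a breakpoint with a single nonzero coefficient contributes at most $C\delta^2$. At any other breakpoint, $p=1$, and (9) gives

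$$\sum_na_{j,n}r^{[n]}(t_j)\le|a_{j,1}|\lambda_1.$$

By (9) and (12), $\tau|z^{[n]}(t_j)|\le C\delta^2$ for $n\ge2$, so $z$ attains this bound up to $C\delta^2$. The term $\rho_N*v$ contributes at most $2\lambda_N\|v\|_{L_1}$. Inequality (5) with $\tilde s=s$ yields (10). ∎
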